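# Waiting or Sampling: Tight Deployment Bounds for Performative Reinforcement Learning in Gradually Shifting Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An environment that adapts gradually to a policy forces the learner to wait. The delayed retraining algorithms of Rank et al. (2024) hold each policy for about $\tau\ln(1/\delta)$ rounds, where $\tau$ is the relaxation time and $\delta$ the target accuracy. We determine how much of this waiting can be replaced by samples. Under their sensitivity assumption alone, even exact observations do not shorten it. We then consider environments whose components adapt at unknown rates. Here the minimax error of one retraining from $N$ samples and $k\ge\ln^2N$ rounds is
$$\max_{0<\varphi\le\pi/2}e^{-(k/\tau)\cot\varphi}\,N^{-\varphi/\pi},$$
up to factors polynomial in $\ln N$ and the instance parameters. Finding a stable policy with $m$ samples per round takes $\Theta(\tau\ln^2(1/\delta)/\ln m)$ deployments over a wide range of $m$. The lower bounds hold for all adaptive learners. The matching algorithm allows nonlinear responses to the policy and repeatedly returns to earlier policies.

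## 1 Introduction

A deployed policy can change the environment for which it was trained. Performative reinforcement learning (RL) studies this feedback and seeks a *stable* policy, one that is a best response to the environment it induces (Mandal et al., 2023).

Rank et al. (2024) let the environment react gradually. Its dependence on the previous round is bounded by $\epsilon<1$, which gives a relaxation time $\tau=1/\ln(1/\epsilon)$. Write $L=\ln(1/\delta)$. Their bound for repeated retraining (RR) is $O(\tau L)$ rounds, each with a retraining. Delayed repeated retraining (DRR) retrains less often, but waits about $\tau L$ rounds each time. Mixed DRR (MDRR) also uses the samples collected during the wait.

MDRR uses the early rounds to reduce variance. These rounds also show where the environment is heading, so a learner with enough samples might extrapolate and stop waiting sooner. We ask how far this can go.

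**Table 1: Overview of the results.** The results of this paper concern small $\delta$ and slow environments. The exact regimes are given in the statements.

| Result | Environment | Task | Deployments |
|---|---|---|---|
| RR (Rank et al.) | sensitive | stable policy | $O(\tau L)$ |
| DRR, MDRR (Rank et al.) | sensitive | one retraining | about $\tau L$ |
| Theorem 1 | sensitive | either task | $\ge\tau(L-O(1))$ |
| Corollary 1 | unknown rates | one retraining, $\delta^{-c}$ samples | $(h(c)+o(1))\,\tau L$ |
| Corollary 2 | unknown rates | stable policy, $m$ samples per round | $\Theta(\tau L^2/\ln m)$ |

**Contributions.**

- *Lower bounds:* We construct environments in the framework of Rank et al. that limit every learner, however it switches policies.
- *An exact trade-off:* Mixing rounds with signed weights matches the lower bound for one retraining, and the resulting curve is a cycloid. With the $\delta^{-4}$ samples prescribed for MDRR, the optimal delay is $h(4)\tau L\approx0.208\,\tau L$.
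- *Algorithm:* Extrapolating afresh at each retraining loses a factor $L$ overall. Switchback Retraining removes this loss and needs only $O(L)$ retrainings.

### 1.1 Related Work

**Performativity.** Performative prediction is due to Perdomo et al. (2020). Brown et al. (2022) introduced its stateful version and delayed retraining. Ray et al. (2022) study a single geometric rate. Izzo et al. (2022) already estimate long-run effects from transient data. Farina and Perdomo (2026a,b) obtain stable mixtures and bound the deployments needed for them, and Mandal (2026) studies stable mixtures in RL. To our knowledge, these works give no lower bound that relates waiting time, sample size and accuracy.

**Extrapolation.** Brown and Grabovsky (2024) show that extrapolating a completely monotone function from $[0,1]$ to a finite point $x>1$ has error exponent $\frac2\pi\arcsin\frac1x$. The same harmonic measure appears in our Lemma 2. We need the limit at infinity, under inputs chosen by the learner.

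Our weights solve a variant of the regularized Chebyshev problem of Scieur et al. (2016) and Barré et al. (2020). The latter give upper bounds, and exact values for very tight or very loose coefficient constraints. Related degree–weight trade-offs appear in Servedio et al. (2012) and Huang and Viola (2022), from which we take the idea of composing a Chebyshev polynomial with a power. Wu and Yang (2019) find a similar squared-logarithm scaling in support size estimation. The duality between linear estimators and two-point lower bounds is classical (Donoho, 1994).

**Multilevel methods.** Our algorithm combines switchback experiments (Bojinov et al., 2023), telescoping estimates (Giles, 2008) and the binary indexing of Fenwick (1994).

## 2 Preliminaries

**Markov decision processes.** The finite sets $S,A$, the discount $\gamma$ and the initial distribution $\rho$ are known. An environment $M=(P,r)$ consists of a transition kernel and rewards in $[0,1]$. We view it as an array, with $\|\cdot\|_\infty$ the largest absolute entry. Its occupancy measures are the vectors $d\ge0$ satisfying
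$$\sum_a d(s,a)=\rho(s)+\gamma\sum_{s',a}d(s',a)P(s\mid s',a)\quad\text{for all }s.$$
In round $t$ the learner picks an occupancy measure $d_t$ of some environment and deploys the policy $\pi_{d_t}(a\mid s)\propto d_t(s,a)$. The environment becomes $M_t=\mathcal F(d_t,M_{t-1})$. We write $M_d$ for its limit when $d$ is deployed forever.

**Solution concept.** For $\lambda>0$, let $\mathrm{GD}(M)$ maximize $\langle r,d\rangle-\frac\lambda2\|d\|_2^2$ over the occupancy measures of $M$. *One retraining* at $d$ means computing $\mathrm{GD}(M_d)$, which each phase of DRR and MDRR approximates. A measure $d_S$ is *stable* if $d_S=\mathrm{GD}(M_{d_S})$. Errors are measured in $\|\cdot\|_2$.

For an arbitrary array $\hat M$, we apply GD to a nearest environment in $\|\cdot\|_\infty$. Lemma 1 shows that for every environment $M$,
$$\|\mathrm{GD}(\hat M)-\mathrm{GD}(M)\|_2\le K\|\hat M-M\|_\infty,\qquad K=\frac{8|S|^{3/2}|A|^{1/2}(1+1/\lambda)}{(1-\gamma)^2}.\tag{1}$$

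**Sensitivity assumption.** Let $\operatorname{dist}(M,M')=\|P-P'\|_2+\|r-r'\|_2$.

**Assumption 1 (sensitivity).** For some $\iota,\epsilon<1$,
$$\operatorname{dist}(\mathcal F(d,M),\mathcal F(d',M'))\le\iota\|d-d'\|_2+\epsilon\operatorname{dist}(M,M').$$

In our hard instances the rewards are fixed and do not affect the response. These instances therefore satisfy Assumption 1 of Rank et al. with $\iota_p=\iota$, $\epsilon_{p,p}=\epsilon$ and all other constants zero.

**Assumption 2 (unknown rates).** There are finitely many rates $w_i\in[0,\epsilon]$ and array-valued maps $f_i$ such that, along every run,
$$M_t=\sum_i z^i_t,\qquad z^i_t=w_iz^i_{t-1}+(1-w_i)f_i(d_t).$$
For some $D\ge1$, in every entry and for all $t,d,d'$,
$$\sum_i|z^i_t-f_i(d)|\le D,\qquad\sum_i|f_i(d)-f_i(d')|\le D\|d-d'\|_2.$$

Thus $M_d=\sum_if_i(d)$. The learner knows $\epsilon$ and $D$, but not the rates, their number or the maps. A single rate gives the example in Appendix C.1 of Rank et al. Several rates describe a population whose groups adapt at different speeds.

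**Sample generation model.** Each round provides $m$ independent tuples $(s,a,r_t(s,a),s')$. The pair $(s,a)$ follows the normalized occupancy measure of the deployed policy in $M_t$, and $s'\sim P_t(\cdot\mid s,a)$. Rank et al. treat this occupancy measure as known for convenience, noting that it can be estimated. Our learner sees only $M_0$ and the samples.

Let $\hat M_t$ hold the empirical transition frequencies and observed rewards of round $t$, with zeros at unsampled pairs. Call $d$ *covered* if, whenever it is deployed, every pair has sampling probability at least $\mu$. This asks for more than overlap with the best response.

**Assumption 3 (contraction and coverage).** There are a stable $d_S$ and a known $q\in[1/2,1)$ with $\|\mathrm{GD}(M_d)-d_S\|_2\le q\|d-d_S\|_2$ for all $d$. The learner knows $d_0$ and $\delta_0\le2/(1-\gamma)$ with $\|d_0-d_S\|_2\le\delta_0$. Every $d$ within distance $\delta_0$ of $d_S$ is covered.

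An instance is *regular at accuracy $\delta$* if it satisfies Assumptions 1–3 and each of $|S|,|A|,D,1/\mu,1/\lambda,1/(1-\gamma)$ is at most $e^{\sqrt L}$. Any fixed instance satisfying the assumptions is regular for small $\delta$. We treat $q$ as a constant.

## 3 Lower Bounds

Sensitivity alone leaves no room for extrapolation.

**Theorem 1.** *For all $\epsilon\in(0,1)$ and $T\ge1$ there are two six-state instances satisfying Assumption 1, with $\iota\le1-\epsilon$, for which the following holds. For every $\lambda>0$, every learner that observes $M_0,\dots,M_T$ exactly has error at least $\epsilon^T/140$ with probability at least $1/2$ on one of them. This applies both to finding a stable measure and to one retraining at the uniform policy.*

The instances behind Theorem 1 can stop adapting without warning. Assumption 2 excludes this, and the limit becomes statistical. Define
$$\Delta(T,N)=\max_{0<\varphi\le\pi/2}\epsilon^{T\cot\varphi}N^{-\varphi/\pi}.$$

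**Theorem 2.** *Let $\epsilon\in(0,1)$ and $N=mT\ge8$. There is $n=O(\ln^2N)$ such that, for every $\kappa\in(0,1/16]$, two instances with $3n$ states, two actions and $\gamma=1/2$ have the following properties for every $\lambda>0$.*

1. *They satisfy Assumption 1 with $\iota=3\kappa(1-\epsilon)$ and Assumption 2 with $D=1$.*
2. *Every learner using $T$ rounds of $m$ samples has, on one of them and with probability at least $1/4$, error at least*
$$\frac{\kappa\,\Delta(T,N)}{500\ln^2N}.$$
*This applies both to finding a stable measure and to one retraining at the uniform policy.*
3. *For $\kappa=1/(32nK)$, they satisfy Assumption 3 with $q=1/2$, $\mu=1/(40n)$ and common $d_0,\delta_0$, where $\pi_{d_0}$ is uniform.*

The learner may know both instances and change its policy in every round. Increasing $\lambda$ does not help.

To interpret $\Delta$, write $\ell=\ln N$. If $T/\tau\ge\ell/\pi$, the maximizer is $\varphi=\pi/2$ and $\Delta=N^{-1/2}$. Otherwise it satisfies $\sin^2\varphi=\pi T/(\tau\ell)$. With $\theta=2\varphi$ this gives the cycloid
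$$\frac T\tau=\frac{\ell}{2\pi}(1-\cos\theta),\qquad\ln\frac1\Delta=\frac{\ell}{2\pi}(\theta+\sin\theta).\tag{2}$$
In all cases,
$$\ln(1/\Delta)\le\min\Big\{\ell/2,\ 2\sqrt{T\ell/(\pi\tau)}\Big\}.\tag{3}$$
For the second bound, take $\varphi=\sqrt{\pi T/(\tau\ell)}$ and use $\cot\varphi\le1/\varphi$. If this angle exceeds $\pi/2$, the first bound is the stronger one. In particular, for fixed $T/\tau$ the error decays more slowly than every power of $N$.

## 4 Signed Mixing

MDRR averages $k$ rounds with nonnegative weights. On a component of rate $\epsilon$, any such average retains at least a fraction $\epsilon^k$ of the initial displacement. We allow negative weights, chosen by the convex program
$$U(k,m)=\min_{c_1+\dots+c_k=1}\Big\{\max_{w\in[0,\epsilon]}\Big|\sum_{t=1}^kc_tw^t\Big|+\frac{\|c\|_2}{\sqrt m}\Big\}.\tag{4}$$
*Signed mixing* holds $d$ for $k$ rounds and returns $\hat d=\mathrm{GD}(\sum_tc_t\hat M_t)$, with $t$ counted from the start of the hold.

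**Theorem 3.** *Suppose Assumption 2 holds, $d$ is covered, $N=mk\ge8$ and $m\ge\frac8\mu\ln\frac{2k|S||A|}p$. For a universal constant $C$, with probability at least $1-p$,*
$$\|\hat d-\mathrm{GD}(M_d)\|_2\le CK\Big(D+\sqrt{\mu^{-1}\ln(4|S|^2|A|/p)}\Big)\,(\ln N)^5\,\Delta(k,N)^{1-7\ln N/k}.$$

For $k\ge\ln^2N$, the correction in the exponent costs at most a factor $e^{7/2}$. Theorems 2 and 3 then match up to their prefactors.

**Corollary 1.** *Fix $c>2$. Let $\delta\to0$ and $\tau\to\infty$ with $\tau\le1/\delta$. Consider one retraining at $d_0$ with error at most $\delta$, success probability $0.9$ and at most $\delta^{-c}$ samples in total. The least number of rounds that suffices on all regular instances is $(h(c)+o(1))\tau L$, where*
$$c=\frac{2\pi}{\theta+\sin\theta},\qquad h(c)=\frac{1-\cos\theta}{\theta+\sin\theta},\qquad\theta\in(0,\pi).$$

As $c\downarrow2$ we have $h(c)\to2/\pi$. So about 36% of the wait can be removed at essentially the usual $\delta^{-2}$ sample cost. Further savings are expensive: $h(4)\approx0.208$, and $h(c)\sim\pi/(4c)$ as $c\to\infty$.

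## 5 Switchback Retraining

Reaching $d_S$ by retraining takes about $L$ steps, and step $j$ needs accuracy $e^{-\Theta(j)}$. A fresh extrapolation at step $j$ costs about $\tau j^2/\ln m$ rounds. The total is $\tau L^3/\ln m$, which is worse than the bound for RR when $m$ is polynomial in $1/\delta$.

We therefore estimate differences $M_{d'}-M_d$, which are small for nearby policies. The difficulty is that earlier deployments leave a transient much larger than the difference. We cancel it by first holding $d$, forecasting how the environment would continue under $d$, and then switching to $d'$.

Fix $\eta\in(0,1]$ and set $n=\lceil\eta\ln m/40\rceil$ and $B=\lceil12e^{20/\eta}\rceil$. Let $\mathsf C_n$ be the Chebyshev polynomial of the first kind. For an integer stride $b\ge1$, define
$$\chi(\zeta)=\frac{\mathsf C_n(\epsilon^{-b}\zeta)}{\mathsf C_n(\epsilon^{-b})}=\sum_{j=0}^n\chi_j\zeta^j,\qquad Q_j(\zeta)=\zeta^{(B-1)n}\sum_{i<n}\binom{n+j}{i}(\zeta-1)^i,$$
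$$\Psi(\zeta)=\sum_{j=0}^n\chi_j\big(\zeta^{Bn+j}-Q_j(\zeta)\big)=\sum_i\psi_i\zeta^i.$$
Here $\chi$ extrapolates to the limit and $Q_j$ makes the forecast. Starting after round $t_0$, we use two procedures.

- $\mathrm{Hold}(d,b)$ deploys $d$ for $(n+1)b$ rounds and returns $\sum_j\chi_j\hat M_{t_0+(j+1)b}$.
- $\mathrm{Switch}(d,d',b)$ deploys $d$ for $Bnb$ rounds, then $d'$ for $nb$ rounds, and returns $\sum_i\psi_i\hat M_{t_0+ib}$.

Put $\vartheta(b)=2e^{-n\sqrt{2b/\tau}}$, and let $b[x]$ be the least stride with $\vartheta(b)\le x$.

> **Algorithm 1: Switchback Retraining**
>
> 1. If $\delta_0\le\delta$, return $d_0$. Set $\bar q=(1+q)/2$ and $R=\lceil\ln(\delta_0/\delta)/\ln(1/\bar q)\rceil$.
> 2. Set $E_0=\mathrm{Hold}\big(d_0,\ b[(1-\bar q)\delta/(4KD)]\big)$ and $d_1=\mathrm{GD}(E_0)$.
> 3. For $j=1,\dots,R-1$:
>    - Let $a=a(j)$ be the largest power of two dividing $j$.
>    - Set $E_j=E_{j-a}+\mathrm{Switch}\big(d_{j-a},\,d_j,\ b[(1-\bar q)^2\bar q^{3a}/(4KD)]\big)$.
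>    - Set $d_{j+1}=\mathrm{GD}(E_j)$.
> 4. Return $d_R$.

Most comparisons involve nearby iterates and need little relative accuracy. The expensive comparisons are rare.

**Theorem 4.** *Let $m\ge\delta^{-2-\eta}$, with $\delta$ sufficiently small in terms of $q$ and $\eta$. On every regular instance, Algorithm 1 satisfies $\|d_R-d_S\|_2\le\delta$ with probability at least $1-\delta$. It uses $O(L)$ retrainings and policy switches, and*
$$O\Big(\frac{\tau L^2}{\ln m}+L\ln m\Big)$$
*deployments. The constants depend only on $q$ and $\eta$.*

**Corollary 2.** *Let $\delta\to0$ with $m\ge\delta^{-2-\eta}$, $\ln\ln m=o(\sqrt L)$ and $(\ln m)^2/L\le\tau\le m$. The least number of deployments that finds $d_S$ within $\delta$, with probability $0.9$ on all regular instances, is $\Theta(\tau L^2/\ln m)$.*

Finding the stable policy thus costs only a constant factor more deployments than one accurate retraining.

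## 6 Conclusion

Under sensitivity alone, an accurate retraining requires the delay that DRR and MDRR use. With unknown adaptation rates, samples shorten this delay along an explicit curve, and Switchback Retraining attains the optimal order of total deployments. We have not determined the leading constant for the total, or the optimal order when $\ln m$ exceeds $\sqrt{\tau L}$. It is also open whether the upper bounds hold under weaker coverage.

# Appendix

Throughout, $\ell=\ln N$, and $\|\nu\|$ is the total variation norm of a signed measure. Auxiliary symbols are local to each proof.

## A Preparations

**Lemma 1.** *Inequality (1) holds.*

We do not use Lemma 1 of Rank et al. Its constant vanishes as $\lambda\to\infty$, whereas with a single action GD depends on $P$ and not on $\lambda$.

*Proof.* Take environments $M,M'$ with maximizers $d,d'$. Set $x=\|d-d'\|_2$, $e=|S|\|M-M'\|_\infty$ and $H=1/(1-\gamma)$. Write the flow constraints as $\mathsf Ad=\rho$ and $\mathsf A'd'=\rho$. The matrix $\mathsf E=\mathsf A'-\mathsf A$ satisfies $\|\mathsf Ez\|_1\le e\|z\|_1$.

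By first-order optimality, $d$ is optimal in the MDP $(P,r-\lambda d)$. The optimal value function $h$ of this MDP satisfies $r-\lambda d-\mathsf A^\top h\le0$, with equality on the support of $d$. Define $h'$ likewise. Both are bounded by $V=H(1+\lambda H)$, and Bellman contraction gives $\|h-h'\|_\infty\le H(e+\lambda x+eV)$.

Pair the two optimality conditions with $d-d'$ and $d'-d$, and add. Since $\mathsf A(d-d')=\mathsf Ed'$ and $\mathsf A'(d-d')=\mathsf Ed$,
$$\begin{aligned}\lambda x^2&\le\langle r-r',d-d'\rangle+\langle h',\mathsf E(d-d')\rangle+\langle h'-h,\mathsf Ed'\rangle\\&\le\sqrt{|S||A|}\,(1+V)ex+H^2e\big((1+V)e+\lambda x\big).\end{aligned}$$
Hence $x^2\le aex+a^2e^2$ with $a=2\sqrt{|S||A|}H^2(1+1/\lambda)$, so $x\le2ae$. Replacing an array by a nearest environment at most doubles its distance to $M$. ∎

**Lemma 2.** *Let $f$ be holomorphic on $\operatorname{Re}z>0$ with $|f(z)|\le A_1e^{\beta\operatorname{Re}z}$, where $\beta\in\mathbb R$. Suppose $|f|\le A_2$ on $(0,\zeta]$. Then for real $x>\zeta$,*
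$$|f(x)|\le A_1^{1-\omega}A_2^{\omega}\,e^{\beta\sqrt{x^2-\zeta^2}},\qquad\omega=\tfrac2\pi\arcsin(\zeta/x).$$

*Proof.* The map $z(\xi)=\sqrt{\xi^2+\zeta^2}$ sends the right half-plane onto the right half-plane minus $(0,\zeta]$. The points $z$ and $\xi$ lie in the same quadrant and $(z-\xi)(z+\xi)=\zeta^2$, so $|z-\xi|\le\zeta$. Thus $f(z(\xi))e^{-\beta\xi}$ is bounded. Its modulus has boundary upper limits at most $A_2$ on $i(-\zeta,\zeta)$ and at most $A_1$ on the rest of the imaginary axis.

By the two-constants theorem (Ransford, 1995, Section 4.3), such a function has modulus at most $A_1^{1-\omega}A_2^\omega$ at $\xi$, where $\pi\omega$ is the angle that the segment subtends at $\xi$. At $\xi=\sqrt{x^2-\zeta^2}$ this angle is $2\arcsin(\zeta/x)$. ∎

## B Proofs for the Lower Bounds (Section 3)

### B.1 The MDP

Let $n\ge2$. The states are $j,j^+,j^-$ for $1\le j\le n$, the actions are $0,1$, and $\gamma=1/2$. Put $\rho(1)=1/2$ and $\rho(j)=1/(2n-2)$ for $j\ge2$. The states $j^\pm$ are absorbing. The reward is $1$ at each $j^+$ and $0$ elsewhere.

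For $\|x\|_2\le1/16$, the kernel $P[x]$ moves from $(j,a)$ to $j^\pm$ with probability $\frac12\pm ax_j$. Then $\|P[x]-P[x']\|_2=\sqrt2\|x-x'\|_2$. We start at $x=0$.

The environment reacts only to $u(d)=\pi_d(1\mid1)$. Every occupancy measure has $d(1,0)+d(1,1)\ge1/2$, so
$$|u(d)-u(d')|\le2\|d-d'\|_2.\tag{5}$$
We define each response on a closed convex invariant set of kernels $P[x]$. It extends to all kernels by first projecting onto that set, which preserves the Lipschitz constants.

The objective of GD separates over $j$, and the optimum splits the mass of each absorbing state equally between the actions. Write $y=x_1$. If action 1 has probability $u$ at state 1, the states $1^\pm$ have mass $\frac14\pm\frac{uy}2$. Up to a constant, this part of the objective is
$$\tfrac12uy-\tfrac\lambda8\big(u^2+(1-u)^2+u^2y^2\big).$$
Its maximizer $u^*(y)$ is $(1+2y/\lambda)/(2+y^2)$ clipped to $[0,1]$. In particular,
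$$u^*(y)\ge0.49\quad\text{for }0\le y\le1/16.\tag{6}$$
Comparing the four entries at $1^\pm$ gives
$$\|\mathrm{GD}(P[x],r)-\mathrm{GD}(P[x'],r)\|_2\ge\tfrac12|yu^*(y)-y'u^*(y')|.\tag{7}$$
In each instance below, the limiting $y$ is continuous in $u$. A stable measure therefore exists by the intermediate value theorem.

### B.2 Proof of Theorem 1

Take $n=2$, $x_2=0$ and $\kappa=1/16$. On $y\in[0,\kappa]$ define
$$y_t=\min\big\{\epsilon y_{t-1}+\kappa(1-\epsilon)\min\{1,3u(d_t)\},\ \bar y\big\},\qquad\bar y\in\{\kappa,\ \kappa(1-\epsilon^T)\}.$$
By (5), Assumption 1 holds with $\iota=6\sqrt2\kappa(1-\epsilon)\le1-\epsilon$. Under any policies $y_t\le\kappa(1-\epsilon^t)$, so the two instances coincide through round $T$.

Both the uniform policy and, by (6), any stable policy have $3u\ge1$. Their limit is therefore $y=\bar y$. On $[0,\kappa]$, the function $yu^*(y)$ is the minimum of two functions with slope at least $0.49$. By (7), the two targets are at least $0.245\kappa\epsilon^T>\epsilon^T/70$ apart. The output has the same law in both instances, and it cannot be within $\epsilon^T/140$ of both targets. ∎

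### B.3 Proof of Theorem 2

**Construction.** Take $\nu=\sum_{i=1}^n\nu_i\delta_{w_i}$ and $G$ from Lemma 3 below, adding a zero atom if needed so that $n\ge2$. Define
$$e_i=\operatorname{sign}(\nu_i)\sqrt{|\nu_i|/\|\nu\|},\qquad b_i=\sqrt{|\nu_i|\,\|\nu\|}.$$
Then $\|e\|_2=1$, $\|b\|_2\le1$ and $e_ib_i=\nu_i$. Let $O_+$ be an orthogonal matrix with first row $e$, and obtain $O_-$ by negating that row. In instance $\pm$, set $x_t=O_\pm z_t$, where
$$z_t=\operatorname{diag}(w)\,z_{t-1}+\kappa(1-\epsilon)\,u(d_t)\,b,\qquad z_0=0.$$

**Part 1.** The ball $\|x\|_2\le\kappa$ is invariant, and the update is $\epsilon$-Lipschitz in $x$. By (5), Assumption 1 holds with $\iota=3\kappa(1-\epsilon)$.

For Assumption 2, use the coordinates of $z$ as components, together with the constant component $M_0$. Coordinate $i$ has target $\kappa u(d)b_i(1-\epsilon)/(1-w_i)$. The rows of $O_\pm$ are unit vectors, so Cauchy–Schwarz bounds the two sums by $2\kappa$ and $2\kappa\|d-d'\|_2$.

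**Part 2.** For a given sequence of policies, coordinates $2,\dots,n$ of $x_t$ agree in the two instances. The first coordinate is $\pm y_t$, where
$$y_t=\kappa(1-\epsilon)\sum_{j<t}u(d_{t-j})\int w^j\,d\nu.$$
Lemma 3 gives $|y_t|\le2\kappa/\sqrt N$ for $t\le T$.

Each sample can be simulated from the common coordinates and one Bernoulli$(\frac12\pm y_t)$ draw. As $|y_t|\le1/16$, the KL divergence between these two laws is at most $4y_t^2/(\frac14-y_t^2)\le17y_t^2$. By the chain rule and data processing, the divergence between the two transcripts is at most $68\kappa^2<1/2$. By Pinsker's inequality, their total variation distance is below $1/2$.

Under a fixed policy, the first coordinate tends to $y=\pm\kappa Gu$. In instance $+$, both the uniform policy and any stable policy have $u\ge0.49$. By (6), $yu^*(y)\ge0.49^2\kappa G$. In instance $-$ we have $yu^*(y)\le0$. By (7), the targets of the two instances are at least $0.12\kappa G$ apart.

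Their open neighborhoods of radius $0.06\kappa G$ are disjoint. So in one instance the output misses the correct neighborhood with probability at least $1/4$. Finally, $0.06G\ge\Delta(T,N)/(500\ell^2)$.

**Part 3.** We have $\|M_d-M_{d'}\|_\infty\le2\kappa\|d-d'\|_2$ and $\|M_d-M_0\|_\infty\le\kappa$. By (1), the retraining map has Lipschitz constant at most $2\kappa K\le1/2$. Moreover, $d_0=\mathrm{GD}(M_0)$ is within $\delta_0=\kappa K=1/(32n)$ of $d_S$.

The policy of $d_0$ is uniform, and all entries of $d_0$ are at least $1/(8n)$. Any $d$ within $\delta_0$ of $d_S$ therefore lies entrywise between $d_0/2$ and $3d_0/2$. Its action probabilities are at least $1/4$. Every pair is then sampled with probability at least $\frac12\cdot\frac1{2n}\cdot\frac7{16}\cdot\frac14\ge\frac1{40n}$. ∎

The proof used a mixture of rates whose response is almost invisible for $T$ rounds but has a much larger limit.

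**Lemma 3.** *For $N\ge8$ there is a signed measure $\nu$ on $[0,\epsilon]$, with $O(\ell^2)$ atoms and $\|\nu\|\le1$, such that*
$$(1-\epsilon)\sum_{j=0}^{T-1}\Big|\int w^jd\nu\Big|\le\frac2{\sqrt N},\qquad G:=\int\frac{1-\epsilon}{1-w}\,d\nu\ge\frac{\Delta(T,N)}{28\ell^2}.$$

*Proof.* Write $\sigma=N^{-1/2}$, $s=T/\tau$ and $\Delta=\Delta(T,N)$.

*Step 1: duality.* Let $G^*$ be the largest $G$ over all $\|\nu\|\le1$ for which the left-hand sum, including its factor $1-\epsilon$, is at most $\sigma$. The relevant moment vectors form a compact convex set, so the minimax theorem gives
$$G^*=\inf_{c\in\mathbb R^T}\big(X(c)+\sigma\|c\|_\infty\big),\qquad X(c)=\max_{w\in[0,\epsilon]}(1-\epsilon)\Big|\frac1{1-w}-\sum_{j<T}c_jw^j\Big|.$$
Fix $c$ and let $V=X(c)+\sigma\|c\|_\infty$. We show that $V\ge\Delta/(14\ell^2)$.

Taking $w=\epsilon$ gives $X(c)\ge1-\|c\|_\infty$, so $V\ge\sigma$. This settles the case $s\ge\ell/\pi$, where $\Delta=\sigma$. Assume $s<\ell/\pi$.

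*Step 2: a bound for every angle.* Consider the entire function
$$F(v)=1-(1-\epsilon^v)\sum_{j<T}c_j\epsilon^{jv}.$$
It has $F(0)=1$. For real $v\ge1$, concavity gives $1-\epsilon^v\le v(1-\epsilon)$, so $|F(v)|\le X(c)v$. For complex $v$, we have $|1-\epsilon^v|\le(|v|/\tau)\max\{1,|\epsilon^v|\}$, so
$$|F(v)|\le\big(1+s\|c\|_\infty|v|\big)\,e^{s\max\{0,-\operatorname{Re}v\}}.$$

Fix $\varphi\in(0,\pi/2)$ and set
$$\alpha=\frac{\cos\varphi}{\sin^2\varphi},\qquad v(z)=\alpha\Big(\frac1z-z\Big),\qquad\Phi(z)=\frac{z\,F(v(z))}{(1+z)^2}.$$
The map $v$ sends $1$ to $0$ and $(0,\cos\varphi]$ onto $[1,\infty)$. On $\operatorname{Re}z>0$ we have $-\operatorname{Re}v(z)\le\alpha\operatorname{Re}z$ and
$$\frac{|z|}{|1+z|^2}\le\frac1{|z|+1/|z|}\le\min\Big\{\frac12,\frac\alpha{|v(z)|}\Big\}.$$
Put $Z=1+(1+s)\alpha$. Since $V/\sigma\ge\max\{1,\|c\|_\infty\}$, it follows that
$$|\Phi(z)|\le(ZV/\sigma)\,e^{s\alpha\operatorname{Re}z}\ \text{ on }\operatorname{Re}z>0,\qquad|\Phi|\le ZV\ \text{ on }(0,\cos\varphi].$$
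Apply Lemma 2 at $x=1$, where $\omega=1-2\varphi/\pi$:
$$\tfrac14=\Phi(1)\le ZV\,e^{s\cot\varphi+\varphi\ell/\pi}.$$

Let $\varphi^*$ be the maximizing angle in $\Delta$, and choose $\varphi=\max\{\varphi^*,\arcsin(1/\ell)\}$. The exponent is then at most $\ln(1/\Delta)+1/2$. Also $\alpha\le\min\{\ell^2,\ell/(\pi s)\}$, so $Z\le2\ell^2$. Hence $V\ge\Delta/(8\sqrt e\,\ell^2)\ge\Delta/(14\ell^2)$.

*Step 3: few atoms.* Let $\nu^*$ attain $G^*$. Consider the summable sequences $Y(w)=(1-\epsilon)(w^j)_{j\ge0}$. Both quantities in the lemma are 1-Lipschitz functions of $\int Yd\nu$ in $\|\cdot\|_1$. Choose $J=O(\ell)$ with $8\cdot2^{-J}\le\sigma/(28\ell^2)$.

Discard the part of $\nu^*$ where $1-w\ge2^J(1-\epsilon)$. There $\|Y(w)\|_1\le2^{-J}$. Split the rest into at most $J$ nonempty intervals
$$I=(1-2h,1-h]\cap[0,1],\qquad h=2^i(1-\epsilon),\quad0\le i<J.$$
On the complex disc centered at the midpoint of $I$ with radius equal to the length of $I$, we have $|w|\le1-h/2$, so $\|Y(w)\|_1\le2$. By Cauchy's estimates, $Y$ is within $4\cdot2^{-J}$ on $I$ of a polynomial of degree below $J$.

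By Carathéodory's theorem, we can replace $\nu^*|_I$ by at most $J+1$ atoms in the closure of $I$, keeping the moments of degree below $J$ and not increasing total variation. Altogether $\int Yd\nu^*$ changes by at most $8\cdot2^{-J}$. Since $\sigma\le\Delta$, both claims follow. ∎

## C Proofs for Signed Mixing (Section 4)

### C.1 Proof of Theorem 3

While $d$ is held, $M_t-M_d=\sum_iw_i^t(z_0^i-f_i(d))$. Every entry of $\sum_tc_tM_t-M_d$ therefore has absolute value at most $D\,U(k,m)$.

By a Chernoff bound, with probability at least $1-p/2$ every pair is sampled at least $m\mu/2$ times in every round. Condition on sampled pairs with this property. The rewards are then known exactly, and the next states are independent. By Hoeffding's inequality, a given entry of $\sum_tc_t(\hat M_t-M_t)$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2m\mu/\|c\|_2^2)$.

Take a union bound over entries and use $\|c\|_2/\sqrt m\le U(k,m)$. The theorem follows from (1) and the next lemma. ∎

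**Lemma 4.** *For $N=mk\ge8$ and a universal $C$, we have $U(k,m)\le C\ell^5\Delta(k,N)^{1-7\ell/k}$.*

*Proof.* Write $U=U(k,m)$ and $\Delta=\Delta(k,N)$. Set
$$b=\lceil k/\ell\rceil,\qquad n=\lceil\ell\rceil,\qquad k'=k-2b-4n.$$
Then $k'/k\ge1-2/\ell-7\ell/k$. If $k'\le0$ or $k<\tau/\ell$, then (3) bounds $\Delta^{1-7\ell/k}$ below by a constant, and the trivial bound $U\le2$ suffices. Assume neither holds.

*Step 1: duality.* The objective in (4) is the support function of the compact convex set
$$\Big\{\Big(\int w^td\nu\Big)_{t=1}^k+e\ :\ \|\nu\|\le1,\ \|e\|_2\le m^{-1/2}\Big\}.$$
A linear function $\langle c,x\rangle$ is bounded below on $\sum_tc_t=1$ only if $x$ is a constant vector. By the minimax theorem, the set therefore contains $(U,\dots,U)$. So there is $f(z)=\int_{(0,\epsilon]}w^zd\nu$ with
$$|f(z)|\le\epsilon^{\operatorname{Re}z}\ \text{ on }\operatorname{Re}z>0,\qquad\sum_{t=1}^k(f(t)-U)^2\le1/m.$$

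Let $\bar f(z)=\frac1b\sum_{i=1}^bf(z+i)$ and $\sigma=\sqrt{\ell/N}$. By Cauchy–Schwarz, $|\bar f(t)-U|\le\sigma$ for integers $0\le t\le k-b$. The difference $g(z)=\bar f(z)-\bar f(z+b)$ satisfies $|g(t)|\le2\sigma$ for integers $0\le t\le k-2b$. It also satisfies $|g(z)|\le2\epsilon^{\operatorname{Re}z}$ on the right half-plane.

*Step 2: from integers to an interval.* For real $x\in[3n,3n+k']$, interpolate $g$ at the $2n$ nodes $\lfloor x\rfloor-n+1,\dots,\lfloor x\rfloor+n$. Pairing symmetric nodes shows that the numerator of each Lagrange basis polynomial at $x$ has modulus at most $\prod_{i=2}^n(i-\frac12)^2$. Its denominator has modulus at least $n!(n-1)!=\prod_{i=2}^ni(i-1)$. The ratio is at most $e^{1/4}<2$, so the interpolant has modulus at most $8n\sigma$.

Cauchy's estimate on discs of radius $2n$ bounds the interpolation remainder by $2(n!)^2(2n)^{-2n}\le2\cdot4^{-n}\le2\sigma$. Thus $|g|\le10n\sigma$ on $[3n,3n+k']$.

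*Step 3: beyond the interval.* Apply Lemma 2 to $g(3n+z)$ with $\beta=-1/\tau$ and $\zeta=k'$. At $x=k'/\sin\varphi$ it gives
$$|g(3n+x)|\le10n\sqrt\ell\ \epsilon^{k'\cot\varphi}N^{-\varphi/\pi}\le10n\sqrt\ell\ \Delta(k',N).$$
By Step 2, the final bound also holds for $0\le x\le k'$.

Let $J=\lceil\tau\ell/b\rceil\le1+\ell^3$. Then $|\bar f(3n+Jb)|\le1/N$, and telescoping gives
$$U\le\sigma+\sum_{j<J}|g(3n+jb)|+\frac1N=O\big(\ell^5\Delta(k',N)\big).$$
The definition of $\Delta$ gives $\Delta(k',N)\le\Delta^{k'/k}$. By (3), this is at most $e\,\Delta^{1-7\ell/k}$. ∎

### C.2 Proof of Corollary 1

Let $k=(x+o(1))\tau L$ with $x>0$ fixed, and let $m=\lfloor\delta^{-c}/k\rfloor$. Then
$$\Delta(k,mk)=\delta^{\,\mathcal E(x)+o(1)},\qquad\mathcal E(x)=\min_{0<\varphi\le\pi/2}(x\cot\varphi+c\varphi/\pi).$$
The function $\mathcal E$ is continuous and increases strictly until it reaches $c/2>1$. By (2), $\mathcal E(x)=1$ exactly at $x=h(c)$.

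Suppose $x>h(c)$. On regular instances the condition on $m$ in Theorem 3 holds for small $\delta$, its prefactor is $\delta^{-o(1)}$, and $7\ell/k\to0$. So signed mixing succeeds.

Suppose $x<h(c)$. The instances of Theorem 2 with $\lambda=1$ and $\kappa=1/(32nK)$ are regular, and their error bound exceeds $\delta$. Using fewer rounds or fewer samples only increases $\Delta$. ∎

## D Proofs for Switchback Retraining (Section 5)

### D.1 Proof of Theorem 4

Assume $\delta_0>\delta$. Regularity gives $R=O(L)$ and $\ln(KD)=O(\sqrt L)$.

**Sampling error.** The algorithm reads data from at most $R(2n+1)\le3Rn$ predetermined rounds. Put
$$\sigma^2=\frac{\ln(9Rn|S|^2|A|/\delta)}{m\mu},$$
which is at most $1/8$ for small $\delta$. Given the past, consider a round in which a covered measure is deployed. By the Chernoff and Hoeffding bounds, $\|\hat M_t-M_t\|_\infty>\sigma$ has probability at most
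$$|S||A|e^{-m\mu/8}+2|S|^2|A|e^{-m\mu\sigma^2}\le\frac\delta{3Rn}.$$
So with probability at least $1-\delta$, every covered round that is read has error at most $\sigma$. We work on this event.

Define $\xi=(D+1)(12/B)^n+2\cdot27^n\sigma$. Our parameters satisfy
$$(12/B)^n\le m^{-1/2},\qquad27^n\le27m^{\eta/12},\qquad m^{-1/2}\le\delta m^{-\eta/6}.$$
Hence $RK\xi/\delta\le e^{O(\sqrt L)}\sqrt{\ln m}\;m^{-\eta/12}$. As $m\ge e^{2L}$, for small $\delta$ we obtain
$$R\xi\le(1-\bar q)\delta/(4K).\tag{8}$$

**Accuracy.** We prove $\|d_i-d_S\|_2\le\delta_0\bar q^{\,i}$ by induction. Suppose this holds through an index $i<R$. Then $d_0,\dots,d_i$ are covered, so Lemma 5 below applies to all calls made so far.

The estimate $E_i$ is $E_0$ plus the Switch outputs at the positive indices $j$ in the chain $i,\ i-a(i),\dots$. Each step of this chain clears the lowest nonzero binary digit. The values $a(j)$ along it are therefore distinct, and $j+a(j)>i$.

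The induction hypothesis gives $\|d_j-d_{j-a(j)}\|_2\le2\delta_0\bar q^{\,j-a(j)}$. By Lemma 5, the Switch at $j$ has error at most
$$\frac{(1-\bar q)^2\delta_0}{2K}\,\bar q^{\,j+2a(j)}+\xi\ \le\ \frac{(1-\bar q)^2\delta_0}{2K}\,\bar q^{\,i}\bar q^{\,a(j)}+\xi.$$
The error of $E_0$ is at most $(1-\bar q)\delta/(4K)+\xi$. There are at most $R$ terms in total. Using (8), $\sum_{a\ge1}\bar q^{\,a}\le1/(1-\bar q)$ and $\delta\le\delta_0\bar q^{\,i}$, we get
$$K\|E_i-M_{d_i}\|_\infty\le(1-\bar q)\delta_0\bar q^{\,i}.$$
By (1) and Assumption 3,
$$\|d_{i+1}-d_S\|_2\le(q+1-\bar q)\delta_0\bar q^{\,i}=\delta_0\bar q^{\,i+1}.$$
In particular, $\|d_R-d_S\|_2\le\delta$.

**Deployments.** We have $b[x]\le1+\tau\ln^2(2/x)/(2n^2)$. So the initial Hold takes $O(n+\tau L^2/n)$ rounds, and the Switch at $j$ takes $O(n+\tau(a(j)^2+L)/n)$ rounds. At most $R/a$ indices have $a(j)=a$, and $a$ ranges over powers of two. Hence $\sum_{j<R}a(j)^2\le2R^2$.

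The total is $O(Ln+\tau L^2/n)$ with $n=\Theta(\ln m)$. Each iteration has one retraining and at most two policy switches. ∎

**Lemma 5.** *Suppose Assumption 2 holds and $\|\hat M_t-M_t\|_\infty\le\sigma$ in all rounds that are read. With $\xi=(D+1)(12/B)^n+2\cdot27^n\sigma$, after any history,*
$$\|\mathrm{Hold}(d,b)-M_d\|_\infty\le D\vartheta(b)+\xi,$$
$$\|\mathrm{Switch}(d,d',b)-(M_{d'}-M_d)\|_\infty\le D\vartheta(b)\|d-d'\|_2+\xi.$$

*Proof.* For a polynomial, let $\|\cdot\|_1$ be the sum of its absolute coefficients.

*The filters.* Since $\cosh x\le e^{x^2/2}$, we have $\operatorname{arccosh}(\epsilon^{-b})\ge\sqrt{2b/\tau}$. Thus $|\chi|\le\vartheta(b)$ on $[0,\epsilon^b]$, while $\chi(1)=1$. The Chebyshev recurrence gives $\|\mathsf C_n\|_1\le3^n$, and $\mathsf C_n(y)\ge y^n$ for $y\ge1$. Hence $\|\chi\|_1\le3^n$.

For $0\le j\le n$ and $\zeta\in[0,1]$, Taylor's theorem for $\zeta^{n+j}$ at $1$ gives
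$$|\zeta^{Bn+j}-Q_j(\zeta)|\le\binom{n+j}n\big(\zeta^{B-1}(1-\zeta)\big)^n\le(4/B)^n.$$
Also $\|Q_j\|_1\le3^{n+j}\le9^n$. Therefore $|\Psi|\le(12/B)^n$ on $[0,1]$, and $\|\Psi\|_1\le2\cdot27^n$. The monomials of $Q_j$ have degrees from $(B-1)n$ to $Bn-1$. So $\Psi$ has at most $2n+1$ nonzero coefficients, and $\psi_{Bn+j}=\chi_j$.

*Hold.* Fix an entry and put $\zeta_i=w_i^b\in[0,\epsilon^b]$. With exact observations the output is
$$M_d+\sum_i\zeta_i\chi(\zeta_i)\big(z^i_{t_0}-f_i(d)\big),$$
which is within $D\vartheta(b)$ of $M_d$. Sampling adds at most $3^n\sigma\le\xi$.

*Switch.* Solving the recursion in Assumption 2 gives
$$M_{t_0+lb}=M_d+\sum_i\zeta_i^{\,l}\big(z^i_{t_0}-f_i(d)\big)+\mathbf 1\{l>Bn\}\sum_i\big(1-\zeta_i^{\,l-Bn}\big)\big(f_i(d')-f_i(d)\big).$$
With exact observations the output is therefore
$$\Psi(1)M_d+\sum_i\Psi(\zeta_i)\big(z^i_{t_0}-f_i(d)\big)+\sum_i\big(1-\chi(\zeta_i)\big)\big(f_i(d')-f_i(d)\big).$$
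The first two terms together have modulus at most $(D+1)(12/B)^n$. The third is within $D\vartheta(b)\|d-d'\|_2$ of $M_{d'}-M_d$. Sampling adds at most $2\cdot27^n\sigma$. ∎

### D.2 Proof of Corollary 2

The condition $(\ln m)^2\le\tau L$ gives $L\ln m\le\tau L^2/\ln m$, so Theorem 4 yields the upper bound.

Suppose a learner succeeds with $T\le\tau L^2/\ln m$ deployments. Then $N=mT\le m^3$. Take the instances of Theorem 2 with $\lambda=1$ and $\kappa=1/(32nK)$. Their size, $1/\mu$ and $1/\kappa$ are polynomial in $\ln m$, so they are regular for small $\delta$.

Success on both instances requires $\ln(1/\Delta(T,N))\ge L-O(\ln\ln m)=(1-o(1))L$. By (3),
$$T\ge\Big(\frac\pi4-o(1)\Big)\frac{\tau L^2}{\ln N}\ge\Big(\frac\pi{12}-o(1)\Big)\frac{\tau L^2}{\ln m}.\qquad∎$$
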